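# Dynamic Greedy Pursuit for the Hybrid MIMO Architecture: Snapshot Thresholds under Gaussian Sensing and a Near-Optimal Alternative

Claude

*Autonomous unpublished manuscript*

**Abstract.** Park and Heath proposed two greedy algorithms, DSOMP and DCOMP, that find the support of a spatial channel covariance through a time-varying sensing matrix. Their analysis assumes no noise and infinitely many snapshots. We study finitely many noisy snapshots, with $L$ independent Rayleigh paths on a grid of $N$ directions, $M\ge L$ radio frequency chains, and independent Gaussian sensing matrices. Let $\nu_{\rm ZF}$, $\nu_{\rm MF}$, and $\nu$ be the effective noise levels, relative to the weakest path, of the zero-forcing, matched, and MMSE filters. In a specified noise-dominated regime with $L=N^{o(1)}$, the exact recovery threshold of DSOMP is $2(1+\frac1{M-L+1})\nu_{\rm ZF}^2\log N$ snapshots. That of DCOMP is $\nu_{\rm ZF}\nu_{\rm MF}\log N$ if also $M-L=o(L)$. For all path powers and noise levels, every estimator needs $\Omega(\nu^2\log N)$ snapshots. A polynomial-time algorithm matches this order up to an overhead logarithmic in the dynamic range. For $M=L$, equal powers, and fixed SNR, the three orders in this regime are $L^2\log N$, $L\log N$, and $\log N$. With one dominant path, DCOMP can instead be worse than DSOMP by any power of $L$.

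## I. Introduction

A hybrid array connects many antennas to few radio frequency (RF) chains. Its analog network can be configured from the spatial channel covariance, which changes slowly. When the channel has few paths, the main task is to learn their directions from low-dimensional snapshots.

Park and Heath [1] approach this task with two ideas. Changing the sensing matrix at every snapshot gives dynamic simultaneous orthogonal matching pursuit (DSOMP). Fitting a Hermitian matrix in place of the channel vectors then gives dynamic covariance orthogonal matching pursuit (DCOMP). For noiseless paths of equal power, their analysis concludes that both algorithms succeed with $M\ge L$ RF chains as the number of snapshots tends to infinity, and that DCOMP has the better limiting selection margin. It does not give the size of this advantage or the room for further improvement.

Joint support recovery with varying sensing matrices goes back to Baron *et al.* [2], who introduced a close relative of DSOMP and a one-step thresholding rule. Information-theoretic bounds appear in [3]. The closest result is due to Ramesh, Murthy, and Tyagi [4]. They show that $\Theta((L/M)^2\log N)$ snapshots are necessary and sufficient for equal powers, no noise, and $(\log L)^2\le M<L/2$. Their upper bound also covers noise and larger $M$, but unequal powers cost a factor equal to the squared dynamic range. Their lower bound does not capture noise. Guarantees for a fixed sensing matrix are given in [5], [6]. For a single vector, orthogonal matching pursuit is analyzed in [7], [8]. We know of no finite-snapshot threshold for DCOMP.

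In this paper, we obtain three results for Gaussian sensing matrices, independent Rayleigh paths, and $M\ge L$.

First, we find the thresholds of DSOMP and DCOMP in a noise-dominated regime (Assumption 1). The leading constants are exact when $L=N^{o(1)}$ and, for DCOMP, $M-L=o(L)$. At $M=L$, equal powers, and fixed signal-to-noise ratio (SNR), the Hermitian fit saves a factor of order $L$. A sufficiently strong single path reverses the ranking.

Second, we prove a lower bound for all estimators that depends on the noise and on every path power.

Third, we give an algorithm that nearly attains this bound without knowing the individual powers. Its dependence on the dynamic range is logarithmic, where that of [4] is quadratic.

We use the following notation. $A^*$, $\|A\|$, and $\|A\|_F$ are the conjugate transpose, spectral norm, and Frobenius norm. For a random variable, $\|X\|_q=(\mathbb E|X|^q)^{1/q}$. Logarithms are natural unless a base is shown. The constant $C$ may change from line to line, and $a\asymp b$ means that $a/b$ lies between two positive constants.

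## II. System Model and Preliminaries

### A. System model

The support $\mathcal S\subset\{1,\dots,N\}$ has known size $L\le M$. At snapshot $t=1,\dots,T$, the receiver knows $\Phi_t=[\phi_{t,1},\dots,\phi_{t,N}]\in\mathbb C^{M\times N}$ and observes
$$
y_t=\sum_{i\in\mathcal S}\phi_{t,i}\,g_{t,i}+z_t. \tag{1}
$$
The variables $\phi_{t,j}\sim\mathcal{CN}(0,I)$, $g_{t,i}\sim\mathcal{CN}(0,p_i)$, and $z_t\sim\mathcal{CN}(0,\sigma^2I)$ are all independent, and $\sigma>0$. The Gaussian ensemble, also used in [2]–[4], idealizes the random-phase tight frames of [1].

We normalize $\min_i p_i=1$ and let $i_0$ be a weakest path. We write
$$
P_{\mathcal A}=\sum_{i\in\mathcal A}p_i,\qquad P=P_{\mathcal S},\qquad r=M-L+1,
$$
and set $p_j=0$ for $j\notin\mathcal S$. An estimator *succeeds* if it outputs exactly $\mathcal S$.

### B. Preliminaries: DSOMP and DCOMP

Both algorithms run for $L$ iterations. Let $Q_t$ project onto the orthogonal complement of the columns of $\Phi_t$ selected so far. The next index maximizes $\sum_t\phi_{t,j}^*H_t\phi_{t,j}$, where
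$$
H_t=\begin{cases}
Q_ty_ty_t^*Q_t&\text{(DSOMP)},\\
y_ty_t^*-(I-Q_t)y_ty_t^*(I-Q_t)&\text{(DCOMP)}.
\end{cases} \tag{2}
$$

## III. Selection Rules as Linear Receivers: Two Key Ideas

### A. Each score is a product of two receiver outputs

Define
$$
\nu_{\rm ZF}=\frac{\sigma^2}{r},\qquad \nu_{\rm MF}=\frac{\sigma^2+P}{M}.
$$
The following informal picture explains the theorems of Section IV. Suppose that only the path $i_0$ remains to be found. The zero-forcing (ZF) output $\phi_{t,i_0}^*Q_ty_t/r$ estimates its gain with noise variance about $\nu_{\rm ZF}$. The matched filter (MF) output $\phi_{t,i_0}^*y_t/M$ has noise variance about $\nu_{\rm MF}$. DSOMP squares the first output. The DCOMP score equals
$$
2\,{\rm Re}\big[(\phi^*Qy)\overline{(\phi^*y)}\big]-|\phi^*Qy|^2,
$$
so it correlates the two outputs. DCOMP therefore suffers the noise enhancement of zero-forcing only once, but it remains exposed to interference from paths already found.

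### B. Using the MMSE receiver in both factors

The minimum mean squared error (MMSE) receiver balances these two effects. Its effective noise level, in the form of Tse and Hanly [9], is the unique positive solution $\nu$ of
$$
\frac{\sigma^2}{\nu}=r+\sum_{i\in\mathcal S\setminus\{i_0\}}\frac{\nu}{p_i+\nu}. \tag{3}
$$
Equivalently, $M=\sigma^2/\nu+\sum_{i\ne i_0}p_i/(p_i+\nu)$. The two forms give
$$
\sigma^2/M\le\nu\le\min\{\nu_{\rm ZF},\nu_{\rm MF}\}.
$$

Algorithm 1 learns this receiver one octave of power at a time. It uses the normalization $\min_i p_i=1$ and an upper bound $p_{\max}$ on the powers. Whitened correlations are familiar from sparse Bayesian learning and covariance learning [6], [10], [11], and the median of means is a standard device.

**Algorithm 1: Dynamic whitened pursuit (DWP)**

*Input:* $(\Phi_t,y_t)_{t\le T}$, $L$, $p_{\max}$, and an error probability $\eta\in(0,1)$.

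*Initialize:* $\mathcal F=\emptyset$, $K=\lfloor\log_2p_{\max}\rfloor+1$, and $R=\lceil8\log(2NK/\eta)\rceil$.

*For* $k=K-1,\dots,0$, as long as $|\mathcal F|<L$:

1. Take $2R$ unused groups of $n_k=\lfloor\frac{T}{4R}(K^{-1}+3\cdot4^{-k-1})\rfloor$ snapshots each.
2. In each of the first $R$ groups, average $\|Q_ty_t\|^2/(M-|\mathcal F|)$, where $Q_t$ removes the columns in $\mathcal F$. Let $\hat\lambda$ be the median of these averages.
3. In each of the other groups, set $G_t=(\hat\lambda I+\sum_{i\in\mathcal F}\hat p_i\phi_{t,i}\phi_{t,i}^*)^{-1}$ and $\beta_t={\rm tr}\,G_t$. For each $j\notin\mathcal F$, compute
$$
\frac{\sum_tY_{t,j}}{\sum_t\beta_t},\qquad Y_{t,j}=\frac{|\phi_{t,j}^*G_ty_t|^2-\|G_ty_t\|^2}{\beta_t}. \tag{4}
$$
Let $\hat p_j$ be the median of these $R$ ratios.
4. Add to $\mathcal F$ every $j$ with $\hat p_j\ge\frac34\,2^k$, and keep its estimate $\hat p_j$.

*Output:* $\mathcal F$.

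The algorithm uses at most $T$ snapshots and $O(M^3+MN)$ arithmetic operations per snapshot.

## IV. Theoretical Analysis

In summary, the snapshot requirements of DSOMP, DCOMP, and the best estimator are governed by $\nu_{\rm ZF}^2$, $\nu_{\rm ZF}\nu_{\rm MF}$, and $\nu^2$. The first two statements use the following regime.

**Assumption 1.** $N\to\infty$ and, for a fixed $c\ge1$,
$$
\sigma^2\ge L/c,\qquad \min\{L,\nu_{\rm ZF}\}\ge(\log N)^{k_0},\qquad \max\{T,\sigma^2+P\}\le N^c,
$$
where $k_0$ is a sufficiently large absolute constant.

The first condition holds whenever the SNR $P/\sigma^2$ is bounded. It also permits very strong paths, since it restricts only the weakest one.

**Theorem 1.** *Let*
$$
T_{\rm DS}=2\Big(1+\frac1r\Big)\nu_{\rm ZF}^2\log N.
$$
*For every $\epsilon\in(0,\frac12)$ there is $\theta=\theta(\epsilon,c)>0$ with the following property. Under Assumption 1 and $L\le N^\theta$, the success probability of DSOMP tends to one if $T\ge(1+\epsilon)T_{\rm DS}$, and to zero if $\epsilon T_{\rm DS}\le T\le(1-\epsilon)T_{\rm DS}$.*

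**Theorem 2.** *Let*
$$
T_{\rm DC}=\nu_{\rm ZF}\,\nu_{\rm MF}\log N.
$$
*Under the conditions of Theorem 1, the success probability of DCOMP tends to one if $T\ge4(1+\epsilon)T_{\rm DC}$, and to zero if $\epsilon T_{\rm DC}\le T\le(1-\epsilon)T_{\rm DC}$. If $r=o(M)$, the factor $4$ can be removed.*

*Proof:* See Appendix A for both theorems. ∎

When $L=N^{o(1)}$, these statements hold for every $\epsilon$. This is the sense in which we call $T_{\rm DS}$ and, for $r=o(M)$, $T_{\rm DC}$ *thresholds*.

The next two theorems do not need Assumption 1. They hold for all $M\ge L$, $N>L$, powers, and noise levels.

**Theorem 3.** *Place the paths at distinct, uniformly random grid points. Any estimator, even one that knows all powers and the positions of all paths but $i_0$, succeeds with probability at most*
$$
\frac{9T/\nu^2+\log2}{\log(N-L+1)}.
$$

*Proof:* See Appendix B. ∎

**Theorem 4.** *There is an absolute constant $C$ such that DWP succeeds with probability at least $1-\eta$ whenever*
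$$
T\ge C(\nu^2+K)\log(2NK/\eta),\qquad K=\lfloor\log_2p_{\max}\rfloor+1.
$$

*Proof:* See Appendix C. ∎

Thus, for fixed error probability and $N\ge2L$, the optimal number of snapshots is $\Theta(\nu^2\log N)$ whenever $K=O(\nu^2)$ and $K\le N$.

## V. Comparison with as Many RF Chains as Paths

We specialize to $M=L$, the case emphasized in [1]. Let $(\log N)^{k_0+1}\le L=N^{o(1)}$ and $\sigma^2=L/\rho$, with $\rho>0$ fixed. We compare equal powers, for which $\rho$ is the SNR, with a profile in which one path has power $L^a$ for a fixed $a>1$ and the others have power one.

In both cases $r=1$ and $\nu_{\rm ZF}=L/\rho$. Also $\nu\asymp1$, because $\nu\ge1/\rho$ and (3) gives $L/(\rho\nu)\ge(L-2)\nu/(1+\nu)$. Theorems 1–4 give the following values.

| | Equal powers | One path of power $L^a$ |
|---|---|---|
| DSOMP threshold | $4\rho^{-2}L^2\log N$ | $4\rho^{-2}L^2\log N$ |
| DCOMP threshold | $(1+\rho)\rho^{-2}L\log N$ | $\rho^{-1}L^a\log N$ |
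| Sufficient for DWP | $O(\log N)$ | $O(\log L\,\log N)$ |
| Necessary for any estimator | $\Omega(\log N)$ | $\Omega(\log N)$ |

For equal powers, DCOMP gains a factor of order $L$ over DSOMP, and the best estimator gains another such factor. The one-step rule of [2], [4] also attains the optimal order in this column. In the second column, the guarantee of [4] grows polynomially in $L$, and DCOMP is worse than DSOMP by a factor of order $L^{a-2}$ once $a>2$. The ranking found in [1] for equal powers therefore does not extend to general powers.

## VI. Conclusions

In the Gaussian sensing model and under Assumption 1, the threshold of DSOMP is set by two zero-forcing receivers, and that of DCOMP by one zero-forcing receiver and one matched filter. The MMSE noise level gives a lower bound for all estimators, which DWP nearly attains.

We have not treated constant-modulus combiners or off-grid paths. The failure statements for the greedy algorithms cover fixed fractions of the threshold, and we do not prove monotonicity in $T$. Whether the term $K$ in Theorem 4 can be removed remains open.

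## Appendix A: Proof of Theorems 1 and 2

Put $\ell=\log N$. Constants may depend on $c$. The notation $\tilde O(\cdot)$ hides a power of $\ell$ whose exponent is absolute, and $k_0$ is chosen large compared with these exponents.

Let $T^-$ be $T_{\rm DS}$ or $T_{\rm DC}$, according to the algorithm. Let $T^+=T^-$, except that $T^+=4T_{\rm DC}$ for DCOMP without the assumption $r=o(M)$. Throughout, $T\ge\epsilon T^-$. Assumption 1 gives $M\le C\sigma^2$ and $\nu_{\rm MF}\ge1$, and hence $T\ge\epsilon\ell^{k_0}$.

We use three standard inequalities for a standard Gaussian vector $\xi$.

* **Quadratic forms.** For Hermitian $U$ and a vector $b$, with probability at least $1-2e^{-x}$,
$$
|\xi^*U\xi-{\rm tr}\,U+2{\rm Re}\,b^*\xi|\le\sqrt{2x(\|U\|_F^2+2\|b\|^2)}+x\|U\|. \tag{5}
$$
This is the sub-gamma bound [12, Sec. 2.4], since the log moment generating function at $h$ is at most $h^2(\|U\|_F^2+2\|b\|^2)/(2-2|h|\|U\|)$ for $|h|\|U\|<1$.
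* **Maurey–Pisier inequality** [13]. For a polynomial $f$ and $q\ge2$, $\|f-\mathbb Ef\|_q\le C\sqrt q\,\big\|\,|\nabla f|\,\big\|_q$.
* **Hypercontractivity** [14]. For a polynomial $f$ of degree $d$ and $q\ge2$, $\|f\|_q\le(q-1)^{d/2}\|f\|_2$.

By Markov's inequality, $|X|>e\|X\|_q$ has probability at most $e^{-q}$.

### Step 1: The restricted run

As in [7], [8], consider the run that may select only unselected elements of $\mathcal S$. It is independent of the columns outside $\mathcal S$. The actual algorithm succeeds exactly when it follows this run.

For a nonempty set $\mathcal A\subset\mathcal S$ of unselected paths, put
$$
s=|\mathcal A|,\qquad m={\rm rank}\,Q_t=r+s-1,\qquad \bar p=P_{\mathcal A}/s,\qquad \Omega=\sigma^2+P_{\mathcal A}.
$$
To treat the two algorithms together, define
$$
(J_t,\tilde m,\tilde\Omega)=\begin{cases}(Q_t,\ m,\ \Omega)&\text{(DSOMP)},\\(2I-Q_t,\ 2M-m,\ \sigma^2+P)&\text{(DCOMP)}.\end{cases}
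$$
With $v_t=Q_ty_t$ and $w_t=J_ty_t$, equation (2) reads $H_t=(v_tw_t^*+w_tv_t^*)/2$. In both cases ${\rm tr}\,J_t=\tilde m$, $Q_tJ_t=Q_t$, and ${\rm tr}\,H_t=\|v_t\|^2$. The algorithm maximizes the centered score
$$
Z_j=\sum_t(\phi_{t,j}^*H_t\phi_{t,j}-{\rm tr}\,H_t).
$$
Set $\mu=Tm\tilde m$ and $V=\sum_t\|H_t\|_F^2$. All these quantities depend on $\mathcal A$.

Let $\mathcal B$ denote either $\mathcal A$ or a singleton in $\mathcal A$, and define
$$
\omega_{t,\mathcal B}=\sigma^2+\|g_{t,\mathcal B}\|^2,\qquad
u_{t,\mathcal B}=\frac{\Phi_{t,\mathcal B}\,g_{t,\mathcal B}+z_t}{\sqrt{\omega_{t,\mathcal B}}}.
$$
The vector $u_{t,\mathcal B}$ is standard Gaussian and independent of the gains and of the columns outside $\mathcal B$. In particular, $\|v_t\|^2=\omega_{t,\mathcal A}\gamma_t$, where $\gamma_t=\|Q_tu_{t,\mathcal A}\|^2$ has the Gamma distribution with shape $m$ and unit scale.

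### Step 2: Estimates uniform in $\mathcal A$

There are at most $(s+1)L^s$ pairs $(\mathcal A,\mathcal B)$ with $|\mathcal A|=s$. By (5) and a union bound, with probability tending to one, for all $t,i,\mathcal A,\mathcal B$,
$$
\begin{aligned}
|g_{t,i}|^2&\le C\ell p_i,&\|y_t\|^2&=(1+o(1))M\omega_{t,\mathcal S},\\
\|Q_tu_{t,\mathcal B}\|^2&\le C(m+s\ell),&\|u_{t,\mathcal B}\|^2&\le C(M+s\ell).
\end{aligned} \tag{6}
$$

Let $a_t$ be a product of at most three factors, each equal to $\sigma^2$ or to some $|g_{t,i}|^2$. There are $O(N^3)$ such products. Hypercontractivity with $q=4\ell$ shows that, with probability tending to one, all of them satisfy $\sum_ta_t=(1+o(1))T\,\mathbb Ea_1$.

Now condition on gains that satisfy (6), so that $a_t=\tilde O(\mathbb Ea_1)$. For $k=1,2$, the squared gradient of $\sum_ta_t\gamma_t^k$ in the variables $u_{t,\mathcal A}$ is at most $C\sum_ta_t^2\gamma_t^{2k-1}$. Take $q=8s\ell$. Since $s\le m$, we have $\|\gamma_t\|_{3q}=\tilde O(m)$. The Maurey–Pisier inequality then bounds the $L^q$ deviation of the sum by $\tilde O(\sqrt T\,m^k\,\mathbb Ea_1)$. A union bound gives, with probability tending to one and for all $\mathcal A$ and all such products,
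$$
\sum_ta_t\gamma_t^k=(1+o(1))\,T\,\mathbb Ea_1\,\mathbb E\gamma_1^k,\qquad k=0,1,2. \tag{7}
$$
The same holds for sums of such products. We work on the events (6) and (7) from now on.

### Step 3: The variance of the false scores

For DSOMP, $\|H_t\|_F^2=\|v_t\|^4$. For DCOMP, $\|H_t\|_F^2=2\|v_t\|^2\|y_t\|^2-\|v_t\|^4$, which is at least $\|v_t\|^2\|y_t\|^2$. Moreover,
$$
\mathbb E\,\omega_{t,\mathcal A}^2=\Omega^2+\sum_{i\in\mathcal A}p_i^2,\qquad
\mathbb E\,\omega_{t,\mathcal A}\omega_{t,\mathcal S}=\Omega(\sigma^2+P)+\sum_{i\in\mathcal A}p_i^2.
$$
Thus (6) and (7) give
$$
V\asymp Tm\tilde m\Omega\tilde\Omega,\qquad \max_t\|H_t\|=\tilde O(\sqrt{V/T}). \tag{8}
$$

The two expectations are at most $(\sigma^2+2P_{\mathcal A})^2$ and $(\sigma^2+2P_{\mathcal A})(\sigma^2+P)$. Since $(\sigma^2+2P_{\mathcal A})/(m\bar p)\le\sigma^2/m+2$,
$$
\frac{V}{(\bar p\mu)^2}\le\frac{1+o(1)}{T}\times
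\begin{cases}
(1+1/m)(\sigma^2/m+2)^2&\text{(DSOMP)},\\[4pt]
\dfrac{2M^2\nu_{\rm MF}(\sigma^2/m+2)}{\bar p\,(2M-m)^2}&\text{(DCOMP)}.
\end{cases} \tag{9}
$$
Using $r\le m\le M$, we conclude that
$$
2\ell V\le(1+o(1))\frac{T^+}{T}(\bar p\mu)^2\qquad\text{for all }\mathcal A. \tag{10}
$$
For DCOMP with $r=o(M)$, this uses two cases. If $m\le\sqrt{rM}$, then $2M-m=(2-o(1))M$. Otherwise $\sigma^2/m+2=o(\nu_{\rm ZF})$.

Next let $\mathcal A=\{i\}$ with $p_i\le2$. For DSOMP, $V=(1+o(1))Tr(r+1)\sigma^4$. For DCOMP,
$$
V\ge(1-o(1))\,Tr\sigma^2(\sigma^2+P)(2M-r-1).
$$
In both cases,
$$
2\ell V\ge(1-o(1))\frac{T^-}{T}\mu^2. \tag{11}
$$

### Step 4: The true scores

Put $\pi_{\mathcal B}=P_{\mathcal A}$ if $\mathcal B=\mathcal A$, and $\pi_{\mathcal B}=\bar p\,p_i$ if $\mathcal B=\{i\}\ne\mathcal A$. Then $\pi_{\mathcal B}\ge\max\{P_{\mathcal B},|\mathcal B|\bar p\}$.

**Lemma 1.** *With probability tending to one, at every iteration of the restricted run and for every $\mathcal B$,*
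$$
\Big|\sum_{i\in\mathcal B}Z_i-P_{\mathcal B}\mu\Big|\le\delta\,\pi_{\mathcal B}\mu,\qquad\delta=C\sqrt{\theta/\epsilon}+o(1).
$$

*Proof:* Fix $(\mathcal A,\mathcal B)$. Write $u_t=u_{t,\mathcal B}$, $\omega_t=\omega_{t,\mathcal B}$, and $\kappa_t=\|g_{t,\mathcal B}\|^2/\omega_t$. By (6),
$$
\kappa_t=\tilde O(\pi_{\mathcal B}/\Omega). \tag{12}
$$
For a singleton this uses $\Omega\le\sigma^2+L\bar p\le C\bar p\sigma^2$.

Multiply $\Phi_{t,\mathcal B}$ on the right by a unitary matrix whose first column is $g_{t,\mathcal B}/\|g_{t,\mathcal B}\|$. This preserves the sum of the scores. The new columns are
$$
\sqrt{\kappa_t}\,u_t+\sqrt{1-\kappa_t}\,\xi_{t,1},\quad\xi_{t,2},\ \dots,\ \xi_{t,|\mathcal B|}.
$$
Here the $\xi$'s are independent standard Gaussian vectors, independent of the collection $\mathcal G_{\mathcal B}$ of all gains, all $u_t$, and all columns in $\mathcal S\setminus\mathcal B$. This collection determines $y_t$ and $H_t$. Hence
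$$
\sum_{i\in\mathcal B}Z_i=D+X,\qquad D=\sum_t\kappa_t(u_t^*H_tu_t-{\rm tr}\,H_t).
$$
Given $\mathcal G_{\mathcal B}$, the remainder $X$ has the form in (5), with
$$
\|U\|_F^2\le|\mathcal B|V,\qquad\|U\|\le\max_t\|H_t\|,\qquad\|b\|^2\le W:=\sum_t\kappa_t\|H_tu_t\|^2.
$$

*The term $D$.* Condition on the gains and on the columns in $\mathcal S\setminus\mathcal B$. Then $y_t=\sqrt{\omega_t}\,u_t+f_t$ with $f_t$ fixed. We drop the index $t$ for a moment. Using $u^*Hu={\rm Re}[(u^*v)(w^*u)]$ and $\mathbb E[(u^*Qu)(u^*Ju)]=m\tilde m+m$, we get
$$
\mathbb E\,u^*Hu=\omega(m\tilde m+m)+\|Qf\|^2,\qquad \mathbb E\,{\rm tr}\,H=\omega m+\|Qf\|^2.
$$
By (7), the conditional mean of $D$ is therefore $m\tilde m\sum_t\|g_{t,\mathcal B}\|^2=(1+o(1))P_{\mathcal B}\mu$.

The gradient of one summand of $D$ with respect to $u$ has norm at most
$$
C\kappa\Big[\|Ju\|\big(\|v\|+\sqrt\omega\|Qu\|\big)\big(\|w\|+\sqrt\omega\|Ju\|\big)+\sqrt\omega\|v\|\Big].
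$$
Let $q=8s\ell$, and recall that $s\le m\le\tilde m$ and $\|w\|\le2\|y\|$. Given only the gains, the $L^{3q}$ norms of $\|Qu\|$, $\|Ju\|$, $\|v\|$, and $\|w\|$ are, respectively,
$$
\tilde O(\sqrt m),\qquad\tilde O(\sqrt{\tilde m}),\qquad\tilde O(\sqrt{m\Omega}),\qquad\tilde O\big(\sqrt{\tilde m\tilde\Omega}\big).
$$
Apply the Maurey–Pisier inequality in $(u_t)_t$ and integrate over the conditioned columns. By Hölder's inequality and (12), the $L^q$ deviation of $D$ from its conditional mean is
$$
\tilde O\Big(\sqrt{sT}\,\frac{\pi_{\mathcal B}}{\Omega}\,\tilde m\sqrt{m\Omega\tilde\Omega}\Big)
\le\pi_{\mathcal B}\mu\cdot\tilde O\Big(\sqrt{\tilde\Omega/(\Omega T)}\Big).
$$
The ratio $\tilde\Omega/(\Omega T)$ equals $1/T$ for DSOMP. For DCOMP it is at most $M/(\epsilon\sigma^2\nu_{\rm ZF})\le C/(\epsilon\nu_{\rm ZF})$. A union bound thus gives $D=P_{\mathcal B}\mu+o(\pi_{\mathcal B}\mu)$ for all pairs $(\mathcal A,\mathcal B)$.

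*The term $X$.* Apply (5) with $x=3|\mathcal B|\log L$. For $\mathcal B=\mathcal A$, the total failure probability is at most $\sum_s2L^{-2s}\to0$.

For $\mathcal B=\{i\}$, consider the restricted run in which $i$ may not be selected. This run is determined by $\mathcal G_{\{i\}}$ and visits at most $L$ sets. They include every set $\mathcal A\ni i$ visited by the original restricted run. It therefore suffices to apply (5), conditionally, to $L^2$ pairs $(i,\mathcal A)$, with total failure probability at most $2/L$.

It remains to bound the right side of (5). By (8), (10), and $\log L\le\theta\ell$,
$$
\sqrt{2x|\mathcal B|V}+x\max_t\|H_t\|\le\big(C\sqrt{\theta/\epsilon}+o(1)\big)\pi_{\mathcal B}\mu.
$$
For DSOMP, $\|H_tu_t\|\le\|H_t\|\|Q_tu_t\|$. Then (6), (8), and (12) give
$$
\frac{xW}{(\pi_{\mathcal B}\mu)^2}=\tilde O\Big(\frac{\Omega}{\bar p\,mT}\Big)=\tilde O\Big(\frac{\nu_{\rm ZF}}T\Big)=o(1).
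$$
For DCOMP, use $\kappa_t\le\|g_{t,\mathcal B}\|^2/\sigma^2$, the bounds (6), and (7) with the weight $\|g_{t,\mathcal B}\|^2\omega_{t,\mathcal A}\omega_{t,\mathcal S}$. This gives $W\le C(M+s\ell)\sigma^{-2}P_{\mathcal B}V$. By (9) and $m\le C\sigma^2$, we also have $V/\mu^2\le C\bar p\,r/(\epsilon m\ell)$. Hence
$$
\frac{xW}{(\pi_{\mathcal B}\mu)^2}\le C\frac\theta\epsilon\cdot\frac{(M+s\ell)r}{\sigma^2m}
\le C\frac\theta\epsilon\Big(\frac M{\sigma^2}+\frac\ell{\nu_{\rm ZF}}\Big)\le C\frac\theta\epsilon.
$$
This proves the lemma. ∎

### Step 5: Success

Let $T\ge(1+\epsilon)T^+$. By Lemma 1 with $\mathcal B=\mathcal A$, at each iteration some unselected true path has $Z_i\ge(1-\delta)\bar p\mu$. Previously selected indices have centered score $-\sum_t\|v_t\|^2<0$.

Condition on the observations and the true columns. Apply (5) with $x=\log(NL^2)$ to every false index at each of the $L$ iterations. By (8) and (10), with probability tending to one, all false scores are at most
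$$
(1+o(1))\sqrt{\frac{1+2\theta}{1+\epsilon}}\;\bar p\mu.
$$
For small enough $\theta$ this is below $(1-\delta)\bar p\mu$, so the algorithm follows the restricted run.

### Step 6: Failure

Let $\epsilon T^-\le T\le(1-\epsilon)T^-$, and let $i_*$ be the last path selected by the restricted run. We first show that $p_{i_*}\le1+C\delta$ when $\delta$ is small.

This is clear if $i_*=i_0$. Otherwise, consider the iteration that selects $i_0$. Its score is at least the average over $\mathcal A$, so Lemma 1 gives
$$
(1-\delta)\bar p\mu\le Z_{i_0}\le(1+\delta\bar p)\mu.
$$
Hence $\bar p\le1/(1-2\delta)$. At the same iteration,
$$
(1-\delta\bar p)\,p_{i_*}\mu\le Z_{i_*}\le Z_{i_0}\le(1+\delta\bar p)\mu,
$$
which proves the claim. At the last iteration we therefore have $Z_{i_*}\le(1+C\delta)\mu$, and (11) applies.

Condition again on the observations and the true columns. The $N-L$ false scores of the last iteration are independent and identically distributed. Each has the law of $\sum_l d_l(E_l-1)$, where the $d_l$ are the eigenvalues of all the $H_t$ and the $E_l$ are independent unit exponentials. By (8), for every fixed real $h$,
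$$
\log\mathbb E\exp\big(h\sqrt{\ell/V}\,Z_j\big)=(h^2/2+o(1))\,\ell.
$$
The Gärtner–Ellis theorem [15, Thm. 2.3.6] turns this limit into
$$
\Pr(Z_j>x\sqrt{V\ell})=N^{-x^2/2+o(1)}\qquad\text{for every fixed }x>0.
$$
Consequently, with probability tending to one,
$$
\max_{j\notin\mathcal S}Z_j\ge(1-o(1))\sqrt{2V\ell}\ge\frac{(1-o(1))\mu}{\sqrt{1-\epsilon}}.
$$
For small enough $\theta$ this exceeds $Z_{i_*}$, and the algorithm fails. ∎

## Appendix B: Proof of Theorem 3

We need a finite-dimensional version of the Tse–Hanly formula.

**Lemma 2.** *Let $\phi_1,\dots,\phi_n$ be independent $\mathcal{CN}(0,I_M)$ vectors with $n<M$, and let $\lambda,q_1,\dots,q_n>0$. Put $\beta={\rm tr}(\lambda I+\sum_iq_i\phi_i\phi_i^*)^{-1}$, and define $\nu'>0$ by*
$$
\frac\lambda{\nu'}=M-n+\sum_i\frac{\nu'}{q_i+\nu'}. \tag{13}
$$
*Then $\mathbb E\beta\ge1/(2\nu')$ and $\mathbb E\beta^2\le9/\nu'^2$.*

*Proof:* Let $G_i$ be the inverse with the $i$th term omitted. Put $\beta_i={\rm tr}\,G_i$ and $x_i=\phi_i^*G_i\phi_i$. Take the trace of the matrix times its inverse and apply the Sherman–Morrison formula. This gives
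$$
\lambda\beta=M-n+\sum_i\frac1{1+q_ix_i}. \tag{14}
$$
In particular $\beta\ge1/\lambda$. The same formula gives $\beta\le\beta_i\le\beta+1/\lambda\le2\beta$.

Since $\mathbb Ex_i=\mathbb E\beta_i\le2\mathbb E\beta$, Jensen's inequality yields
$$
\lambda\,\mathbb E\beta\ge M-n+\sum_i\frac1{1+2q_i\mathbb E\beta}.
$$
If $\mathbb E\beta<1/(2\nu')$, the right side is at least $\lambda/\nu'$, a contradiction.

For the second moment, note that the top eigenvalue $1/\lambda$ of $G_i$ has multiplicity at least two. Given $G_i$, the ratio $x_i/\beta_i$ is thus a weighted average of independent unit exponentials with weights at most $1/2$. Such a weight vector is a convex combination of vectors with two entries equal to $1/2$. By convexity,
$$
\mathbb E[\beta_i/x_i]\le\mathbb E[2/(E_1+E_2)]=2.
$$
With $b=\|\beta\|_2$, it follows that
$$
\mathbb E\frac{\beta}{1+q_ix_i}\le\min\{b,2/q_i\}\le\frac{3b}{1+q_ib}.
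$$
Multiplying (14) by $\beta$ and taking expectations gives $\lambda b\le M-n+3\sum_i(1+q_ib)^{-1}$. If $b\ge1/\nu'$, the right side is at most $3\lambda/\nu'$. Hence $b\le3/\nu'$ in all cases. ∎

To prove Theorem 3, reveal every path except $i_0$. Its index is then uniform on $N-L+1$ values. Let
$$
\Sigma_t=\sigma^2I+\sum_{i\ne i_0}p_i\phi_{t,i}\phi_{t,i}^*,\qquad x_t=\phi_{t,i_0}^*\Sigma_t^{-1}\phi_{t,i_0}.
$$
The reference law $\mathcal{CN}(0,\Sigma_t)$ does not depend on the unknown index. The relative entropy of the law of $y_t$ with respect to it is $x_t-\log(1+x_t)\le x_t^2/2$. Lemma 2 with $\nu'=\nu$ gives
$$
\mathbb Ex_t^2\le2\,\mathbb E({\rm tr}\,\Sigma_t^{-1})^2\le18/\nu^2.
$$
The conditional mutual information between the index and the observations is thus at most $9T/\nu^2$. Fano's inequality completes the proof. ∎

## Appendix C: Proof of Theorem 4

The hypothesis on $T$ ensures $n_k\ge C_1(1+\nu^24^{-k})$, where $C_1$ can be made as large as needed. We prove by induction that, at the start of level $k$,

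* $\mathcal F\subset\mathcal S$;
* $p_i/2\le\hat p_i\le2p_i$ for $i\in\mathcal F$;
* $p_i<2^{k+1}$ for $i\in\mathcal S\setminus\mathcal F$.

This holds initially. Condition on the earlier levels, and suppose that $s=|\mathcal S\setminus\mathcal F|\ge1$. Put $\lambda=\sigma^2+P_{\mathcal S\setminus\mathcal F}$.

*The noise estimate.* The statistic in step 2 has mean $\lambda$ and variance at most $3\lambda^2$. Each group average is within $\lambda/2$ of $\lambda$ with probability at least $3/4$. By Hoeffding's inequality, $\lambda/2\le\hat\lambda\le2\lambda$ except with probability $e^{-R/8}$. Condition on such a value of $\hat\lambda$.

*The effective noise.* Let $\hat\nu$ solve (13) for $\hat\lambda$ and $(\hat p_i)_{i\in\mathcal F}$, and put
$$
d=r+s-1+\sum_{i\in\mathcal F}\frac{\nu}{p_i+\nu}.
$$
The sum in (3) omits the largest of $L$ terms, each below one. Hence $d\ge\sigma^2/\nu$. Also $d\ge s\ge2^{-k-1}P_{\mathcal S\setminus\mathcal F}$. At $x=2(\nu+2^{k+1})$ we therefore have
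$$
x\Big(M-|\mathcal F|+\sum_{i\in\mathcal F}\frac{x}{\hat p_i+x}\Big)\ge xd\ge2\lambda\ge\hat\lambda.
$$
The left side is increasing in $x$, so $\hat\nu\le2(\nu+2^{k+1})$.

*The power estimates.* Fix $j\notin\mathcal F$, and let $\mathbb E'$ denote expectation given the columns in $\mathcal F$. Then
$$
\mathbb E'y_ty_t^*=\lambda I+\sum_{i\in\mathcal F}p_i\phi_{t,i}\phi_{t,i}^*\preceq2G_t^{-1}.
$$
Together with the identity $\mathbb E(\phi^*G\phi)^2=({\rm tr}\,G)^2+{\rm tr}\,G^2$, this gives
$$
\mathbb E'\|G_ty_t\|^2\le2\beta_t,\qquad
\mathbb E'|\phi_{t,j}^*G_ty_t|^2=\mathbb E'\|G_ty_t\|^2+p_j\beta_t^2.
$$
Thus $\mathbb E'Y_{t,j}=p_j\beta_t$. The entries of $G_ty_t$ and the scalar $\phi_{t,j}^*G_ty_t$ are Gaussian polynomials of degree at most three. Hypercontractivity therefore gives $\mathbb E'Y_{t,j}^2\le C(1+p_j\beta_t)^2$. By Lemma 2,
$$
\mathbb E(Y_{t,j}-p_j\beta_t)^2\le C(1+p_j/\hat\nu)^2.
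$$

By Chebyshev's inequality and Lemma 2, each group satisfies both
$$
\Big|\sum_t(Y_{t,j}-p_j\beta_t)\Big|\le C\sqrt{n_k}\Big(1+\frac{p_j}{\hat\nu}\Big)
\qquad\text{and}\qquad\sum_t\beta_t\ge\frac{n_k}{4\hat\nu}
$$
with probability at least $3/4$. On this event, the ratio (4) differs from $p_j$ by at most $C(\nu+2^k)/\sqrt{n_k}\le2^k/4$. The median has the same accuracy except with probability $e^{-R/8}$.

*Completing the induction.* If all these estimates are accurate, step 4 accepts no false index and accepts every remaining path with $p_j\ge2^k$. Each accepted path has $p_j\ge2^k/2$, so $|\hat p_j-p_j|\le p_j/2$. The three properties thus pass to the next level, and $\mathcal F=\mathcal S$ after level $0$ at the latest. The total failure probability is at most $K(N+1)e^{-R/8}\le\eta$. ∎

## References

[1] S. Park and R. W. Heath Jr., "Spatial channel covariance estimation for the hybrid MIMO architecture: A compressive sensing based approach," arXiv:1711.04207, 2017.

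[2] D. Baron, M. F. Duarte, M. B. Wakin, S. Sarvotham, and R. G. Baraniuk, "Distributed compressive sensing," arXiv:0901.3403, 2009.

[3] S. Park, N. Y. Yu, and H.-N. Lee, "An information-theoretic study for joint sparsity pattern recovery with different sensing matrices," *IEEE Trans. Inf. Theory*, 2017.

[4] L. Ramesh, C. R. Murthy, and H. Tyagi, "Sample-measurement tradeoff in support recovery under a subgaussian prior," arXiv:1912.11247, 2019.

[5] S. Khanna and C. R. Murthy, "On the support recovery of jointly sparse Gaussian sources using sparse Bayesian learning," arXiv:1703.04930, 2017.

[6] A. Fengler, S. Haghighatshoar, P. Jung, and G. Caire, "Non-Bayesian activity detection, large-scale fading coefficient estimation, and unsourced random access with a massive MIMO receiver," arXiv:1910.11266, 2019.

[7] J. A. Tropp and A. C. Gilbert, "Signal recovery from random measurements via orthogonal matching pursuit," *IEEE Trans. Inf. Theory*, 2007.

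[8] A. K. Fletcher and S. Rangan, "Orthogonal matching pursuit: A Brownian motion analysis," arXiv:1105.5853, 2011.

[9] D. N. C. Tse and S. V. Hanly, "Linear multiuser receivers: Effective interference, effective bandwidth and user capacity," *IEEE Trans. Inf. Theory*, 1999.

[10] M. E. Tipping and A. C. Faul, "Fast marginal likelihood maximisation for sparse Bayesian models," in *Proc. AISTATS*, 2003.

[11] E. Ollila, "Matching pursuit covariance learning," in *Proc. EUSIPCO*, 2024.

[12] S. Boucheron, G. Lugosi, and P. Massart, *Concentration Inequalities*. Oxford Univ. Press, 2013.

[13] G. Pisier, "Probabilistic methods in the geometry of Banach spaces," in *Probability and Analysis*, Lecture Notes in Math., vol. 1206. Springer, 1986.

[14] S. Janson, *Gaussian Hilbert Spaces*. Cambridge Univ. Press, 1997.

[15] A. Dembo and O. Zeitouni, *Large Deviations Techniques and Applications*, 2nd ed. Springer, 1998.
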